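# THE EXACT COST OF SELECTION BIAS IN POINTWISE REGRESSION WHEN THE DENSITY IS SMOOTH IN THE COVARIATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how far the local polynomial estimators of Wu (2000) can be improved when a regression function $m$, or a derivative of order $k$, is estimated at a point from $s\ge1$ selection-biased samples with known weight functions. Suppose that the joint density has smoothness $\beta$ in the $d$-dimensional covariate, with a square integrable envelope in the response. Under overlap, regularity and moment conditions on the weights, we find the exact local asymptotic minimax constant, over all estimators, for Huber's equal-tailed error bound. For weights continuous in the covariate, it is proportional to $E[(Y-m(X))^2J^\gamma\mid X=x_0]$, where $J$ is the inverse pooled weight and $\gamma=2(\beta-k)/(2\beta+d)<1$. A similar formula covers weights with jumps. The constant is attained by letting the kernel and bandwidth depend on the response. Wu's estimators, with a fixed kernel and nonrandom bandwidths, are limited instead by the first power of $J$. For continuous weights they are strictly suboptimal whenever $J$ depends on the response, and for length-biased exponential responses they miss the optimal rate. For continuous weights we also show that smoothness of $m$ alone does not permit this gain. Finally, for one sample with a positive, square integrable weight depending only on the response, we find the minimax rate for $m(x_0)$ when the conditional density is smooth and the design density need not be.

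*Key words and phrases:* Length bias, local polynomials, minimax constant, response-dependent bandwidth, selection-biased sample.

## 1. Introduction

Let $(Y,X)$ have density $f$ on $R\times R^d$, and let $m(x)=E(Y\mid X=x)$. In the selection bias model of Vardi (1985), one observes $s$ independent samples. The $i$th consists of $n_i$ independent observations with density
$$g_i=w_if/W_i(f),\qquad W_i(f)=\int w_if. \tag{1.1}$$
The functions $w_i\ge0$ are known and the constants $W_i(f)$ are not. Length-biased samples and overlapping samples stratified on the response are the standard examples.

The usual regression estimators give each observation an inverse weight and then smooth in $x$ by a rule common to all responses. See Ahmad (1995) for kernels, Cristóbal and Alcalá (2000) for length-biased data, and Chesneau and Shirazi (2014) for wavelets. Wu (2000) treated the general model (1.1) by fitting local polynomials to Vardi's nonparametric maximum likelihood (NPML) estimator. He showed that the variance is governed by
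$$\delta(x)=E[(Y-m(X))^2J(Y,X)\mid X=x],$$
where $J$ is the inverse pooled weight, and that the best kernel in his family can be asymmetric where $\delta$ jumps.

There are good reasons to expect this approach to be nearly efficient. For direct data, local polynomials are close to minimax (Fan (1993); Fan, Gasser, Gijbels, Brockmann and Engel (1997)). For density estimation from biased data, Efromovich (2004) proved that inverse weighting attains the sharp minimax integrated risk, which involves the first moment of the inverse weight. We know of no earlier determination of the minimax constant for regression in model (1.1).

In this article we determine that constant when $f(y,x)$ has smoothness $\beta$ in $x$, in the sense of (3.1) below. The result is local, concerns the equal-tailed error bound of Huber (1968), and holds under conditions A1–A3 on the weights. For weights continuous in $x$, the effect of the sampling scheme is the left side of
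$$E[(Y-m(X))^2J^\gamma\mid X=x_0]\ \le\ \sigma^{2(1-\gamma)}\,\delta(x_0)^\gamma, \tag{1.2}$$
where $\sigma^2=\mathrm{var}(Y\mid X=x_0)$ and $\gamma=2(\beta-k)/(2\beta+d)$ for a derivative of order $k$. NPML local polynomials with a fixed kernel and nonrandom bandwidths cannot do better than the right side. The inequality is Jensen's. It is strict whenever $J(Y,x_0)$ is not constant, and the left side can be finite when the right side is infinite.

The reason is that a response $y$ is sampled as if the total sample size $N$ were $N/J(y,x_0)$, so it should be smoothed with the bandwidth suited to that size. When the weights jump, the shape of the kernel should also depend on $y$.

For a single response level, our kernels are those of Sacks and Ylvisaker (1978). The pairing of linear estimators with hardest two-point problems comes from Donoho and Liu (1991) and Donoho (1994); see also Armstrong and Kolesár (2018). For direct data, Cheng and Hall (2002) used bandwidths depending on the residuals, with gains that hold for individual functions but not uniformly. Young, Shah and Samworth (2026) improve on local polynomials by estimating the score of the errors. The gain found here has a different source: it is uniform, uses no smoothness in $y$, and disappears for direct samples.

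Section 2 defines the estimators and Section 3 gives the minimax results. Section 4 derives the kernels, and Section 5 makes the comparison with local polynomials. The main proofs are in the appendices.

## 2. Estimation Methods

### 2.1. Preliminaries

Take $x_0=0$ and $U=\{x:|x|\le\rho\}$. Put $N=\sum_in_i$ and $\lambda_{Ni}=n_i/N$. A sum with no index runs over the $N$ pooled observations $(Y,X)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Vardi's estimator gives each observation a mass proportional to $\widehat J=(\sum_i\lambda_{Ni}e^{-\hat t_i}w_i)^{-1}$, where $\hat t$ minimizes the convex function
$$\ell(t)=N^{-1}\sum\log\Big\{\sum_i\lambda_{Ni}e^{-t_i}w_i(Y,X)\Big\}+\sum_i\lambda_{Ni}t_i; \tag{2.1}$$
see Gill, Vardi and Wellner (1988). This determines $\widehat J$ up to a constant factor, which cancels from all estimators below. An estimator is set to zero when it is undefined.

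We work near a reference density $f_*$ such that $f_*(y,x)=\pi q(y)$ for $x\in U$. Here $\pi>0$ is the design density at $0$, and $q$ is a density with mean $\mu$ and finite variance $\sigma^2$. Write $E_q$ for expectation when $Y$ has density $q$, and put $a(y)=y-\mu$.

**A1:** $\lambda_{Ni}\to\lambda_i>0$ and $0<W_i(f_*)<\infty$. The graph that joins $i$ and $i'$ when $\int w_iw_{i'}f_*>0$ is connected.

Define $\bar w=\sum_i\lambda_iw_i/W_i(f_*)$ and $J=1/\bar w$.

**A2:** $R^d\setminus\{0\}$ is partitioned into finitely many Borel cones $C_l$ with nonempty interiors. For $q$-almost every $y$, $\bar w(y,x)$ has a finite limit $\omega_l(y)$ as $x\to0$ in $C_l$, and $|\omega(y)|:=\max_l\omega_l(y)>0$. Moreover $\bar w(y,x)\ge c\,\omega_l(y)$ on $C_l\cap U$, with $c$ free of $y$.

A single cone corresponds to weights continuous at $0$, and then $\omega(y)=1/J(y,0)$. For $d=1$, the two half-lines give the jumps studied by Wu (2000).

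### 2.2. Response-dependent kernels

Fix $\beta>0$ and let $p$ be the largest integer less than $\beta$. Let $\nu$ be a multi-index with $k=|\nu|\le p$, and set
$$\gamma=\frac{2(\beta-k)}{2\beta+d}.$$
The target is the Taylor coefficient $\theta=\partial^\nu m(0)/\nu!$.

Let $\mathcal K_\nu$ be the set of bounded, compactly supported functions $K$ with $\int K(u)u^jdu=1_{[j=\nu]}$ for $|j|\le p$. Identify a nonzero vector $\omega=(\omega_l)$ of nonnegative numbers with the function equal to $\omega_l$ on $C_l$. With $0/0=0$, define
$$b(K)=\int|K(u)||u|^\beta du,\qquad v(K,\omega)=\int\frac{K^2}{\omega},\qquad \Lambda(\omega)=\inf_{K\in\mathcal K_\nu}\{b(K)^2+v(K,\omega)\}. \tag{2.2}$$
Theorem 4.1 gives the unique minimizer $K_\omega$. For $j\le\nu$ componentwise, let $K^{(j)}_\omega$ be the minimizer with $j$ in place of $\nu$. By the same theorem, there is a constant $R$ such that all these kernels vanish for $|u|>R|\omega|^{-1/(2\beta+d)}$.

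For a bandwidth $h$, let $\mathcal Y_N=\{y:Rh|\omega(y)|^{-1/(2\beta+d)}\le\rho\}$ and
$$\widehat A_{e,j}=\frac1{Nh^{d+|j|}}\sum Y^e\,1_{\mathcal Y_N}(Y)\,\widehat J(Y,X)\,K^{(j)}_{\omega(Y)}(X/h),\qquad e=0,1. \tag{2.3}$$
The estimator $\widehat\theta$ is the coefficient of $x^\nu$ in the power series of $\sum_{j\le\nu}\widehat A_{1,j}x^j\big/\sum_{j\le\nu}\widehat A_{0,j}x^j$. For $\nu=0$ it is simply $\widehat A_{1,0}/\widehat A_{0,0}$.

### 2.3. An example of length-biased sampling

Let $s=d=1$, $\beta=2$, $\nu=0$ and $w_1(y,x)=y>0$. By Remark 4.1 the estimator becomes
$$\widehat m(0)=\frac{\sum h(Y)^{-1}K_E\{X/h(Y)\}}{\sum Y^{-1}h(Y)^{-1}K_E\{X/h(Y)\}},\qquad h(y)\propto(Ny)^{-1/5}.$$
Here $K_E$ is the Epanechnikov kernel, and observations with $h(Y)>\rho$ are omitted. There is still only one smoothing parameter.

## 3. Asymptotic Properties

### 3.1. The exact constant

Fix $L>0$ and a function $B\ge2$ with $E_q[(1+Y^2)B(Y)]<\infty$. Let $\mathcal F_\varepsilon$ be the class of densities $f$ for which there are functions $\varphi_j$ and $M$ such that, for all $y$ and all $x\in U$,
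$$\Big|f(y,x)-\sum_{|j|\le p}\varphi_j(y)x^j\Big|\le\pi q(y)M(y)|x|^\beta,\qquad E_qM^2\le L^2, \tag{3.1}$$
$$f(y,x)\le\pi q(y)B(y), \tag{3.2}$$
$$\int|f(y,0)-\pi q(y)|dy+\int\bar w|f-f_*|\le\varepsilon. \tag{3.3}$$
We take $\varepsilon$ small enough that $\int f(y,0)dy$ and all $W_i(f)$ are positive on the class. For integer $\beta$, (3.1) follows from a condition of Cramér type: the derivatives of $f/q$ of order $\beta$ in $x$ have a square integrable envelope. Conditions (3.2) and (3.3) localize the problem.

Equivalence of norms on polynomials gives $|\varphi_j|\le C(B+M)q$. Hence the numbers $A_{e,j}=\int y^e\varphi_j(y)dy$, $e=0,1$, are bounded on the class. The Taylor coefficient $\theta(f)$ of $m$ is the coefficient of $x^\nu$ in $\sum_jA_{1,j}x^j/\sum_jA_{0,j}x^j$.

The quantity that governs the problem is
$$\Delta=E_q[a(Y)^2\Lambda(\omega(Y))]\in(0,\infty]. \tag{3.4}$$
For continuous weights, Theorem 4.1 gives $\Delta=\Lambda(1)E_q[a(Y)^2J(Y,0)^\gamma]$. The upper bounds use one more condition.

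**A3:** $E_q[B(Y)\{(1+Y^2)|\omega(Y)|^{-\gamma}+|\omega(Y)|\}]<\infty$.

**Theorem 3.1.** *Suppose that* A1–A3 *hold, $h=h_0N^{-1/(2\beta+d)}$ with $h_0>0$, and $f_N\in\mathcal F_{\varepsilon_N}$ with $\varepsilon_N\to0$. Then, under $f_N$,*
$$\{\widehat\theta-\theta(f_N)-D_N\}/S_N\to\mathcal N(0,1)$$
*in distribution, where $D_N$ is nonrandom,*
$$|D_N|\le Lh^{\beta-k}\{(1-\gamma)\Delta\}^{1/2}\qquad\text{and}\qquad S_N^2=\frac{\gamma\Delta}{\pi Nh^{d+2k}}.$$

**Proof.** See Appendix A.

Ratio estimators need not have moments, so we measure accuracy as in Huber (1968). Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. For an estimator $T$ and a class $\mathcal F$, let $r_N(T,\mathcal F)$ be the infimum of the $t\ge0$ such that
$$P_f\{T-\theta(f)>t\}\le\alpha\quad\text{and}\quad P_f\{T-\theta(f)<-t\}\le\alpha\qquad\text{for all }f\in\mathcal F.$$
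Let $r_N(\mathcal F)=\inf_Tr_N(T,\mathcal F)$, the infimum being over all estimators. Put
$$C_*=\Big(\frac{L^2}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{z^2}{\gamma\pi}\Big)^\gamma,\qquad h_*=\Big\{\frac{(1-\gamma)z^2}{\gamma\pi L^2N}\Big\}^{1/(2\beta+d)}. \tag{3.5}$$

**Theorem 3.2.** *Suppose that* A1 *and* A2 *hold.*

(a) *For every small $\varepsilon>0$, and whether or not $\Delta$ is finite,*
$$\liminf_{N\to\infty}N^\gamma r_N^2(\mathcal F_\varepsilon)\ge C_*\Delta.$$

(b) *If* A3 *also holds, the estimator $\widehat\theta$ with $h=h_*$ satisfies*
$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}N^\gamma r_N^2(\widehat\theta,\mathcal F_\varepsilon)=C_*\Delta.$$

**Proof.** See Appendix A.

**Remark 3.1.** The tuning in (b) is ideal, in that it uses $L$, $\pi$ and the reference constants $W_i(f_*)$. When $s=1$, all of these are absorbed in the single bandwidth. We do not study data-driven tuning.

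### 3.2. Rough designs and strongly vanishing weights

The constant above relies on smoothness of the joint density. The next result shows that the fractional moment still determines the rate when the design density is rough. It also gives the rate when that moment is infinite.

Let $s=1$, $\nu=0$ and $w_1(y,x)=w(y)$. Let $\mathcal G$ be the class of densities $f_X(x)f(y|x)$ on $R\times U$ such that

- $f_X$ is measurable and $1/2\le\mathrm{vol}(U)f_X\le2$;
- $q(y)/2\le f(y|x)\le2q(y)$;
- (3.1) holds with $\pi f(y|x)$ in place of $f(y,x)$.

With $\bar a(y)=1+|y|$, define
$$\varpi_N=\inf_{\mathcal Y}\Big\{E_q[\bar a1_{\mathcal Y^c}]+\big(E_q[\bar a^2(Nw)^{-\gamma}1_{\mathcal Y}]\big)^{1/2}\Big\}, \tag{3.6}$$
where $\mathcal Y$ ranges over the Borel subsets of $R$.

**Theorem 3.3.** *In this setting, suppose that $w>0$ $q$-almost everywhere and $E_qw^2<\infty$. Then $r_N(\mathcal G)\asymp\varpi_N$ as $N\to\infty$. In particular:*

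(a) *$r_N^2(\mathcal G)=O(N^{-\gamma})$ if and only if $E_q[(1+Y^2)w(Y)^{-\gamma}]<\infty$.*

(b) *If $P_q(w\le t)\asymp t^\kappa$ as $t\downarrow0$ for some $\kappa>0$, and $Y$ is bounded on $\{w\le t_0\}$ for some $t_0>0$, then*
$$r_N^2(\mathcal G)\asymp\begin{cases}N^{-\gamma},&\kappa>\gamma,\\ N^{-\gamma}\log N,&\kappa=\gamma,\\ N^{-2\gamma\kappa/(\gamma+\kappa)},&\kappa<\gamma.\end{cases}$$

**Proof.** See Appendix B.

## 4. Bandwidth and Kernel Choices

Problem (2.2) is of the type solved by Sacks and Ylvisaker (1978). We include a proof because we need the dual solution and its dependence on $\omega$. For a polynomial $P(u)=\sum_{|j|\le p}P_ju^j$ and a number $b\ge0$, put
$$\psi(u)=\mathrm{sign}\{P(u)\}\,(|P(u)|-b|u|^\beta)_+,\qquad \Psi_\omega(P,b)=2P_\nu-b^2-\int\omega\psi^2.$$
Note that $|\psi(u)-P(u)|\le b|u|^\beta$.

**Theorem 4.1.** *For each $\omega\ne0$, $\Psi_\omega$ has a unique maximizer $(P_\omega,b_\omega)$. It is continuous in $\omega$ and has $b_\omega>0$. If $\psi_\omega$ is the corresponding $\psi$, then $K_\omega=\omega\psi_\omega$ is the unique minimizer in* (2.2)*, and*
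$$P_{\omega,\nu}=\Lambda(\omega),\qquad b(K_\omega)^2=b_\omega^2=(1-\gamma)\Lambda(\omega),\qquad v(K_\omega,\omega)=\int\omega\psi_\omega^2=\gamma\Lambda(\omega). \tag{4.1}$$
*Moreover $\Lambda(t\omega)=t^{-\gamma}\Lambda(\omega)$ for $t>0$, and there are constants $C$ and $R$ such that*
$$\Lambda(\omega)\le C|\omega|^{-\gamma},\qquad\int|K_\omega|\le C|\omega|^{k/(2\beta+d)},\qquad K_\omega(u)=0\ \text{ for }|u|>R|\omega|^{-1/(2\beta+d)}. \tag{4.2}$$

**Proof.** The function $b^2+\int\omega\psi^2$ of $(P,b)$ is homogeneous of degree two, positive away from the origin, and lower semicontinuous by Fatou's lemma. It is therefore bounded below by a positive multiple of the squared norm, and $\Psi_\omega$ attains its maximum.

When $b>0$, $\psi$ has compact support because $\beta>p$. Small multiples of $(u^\nu,1)$ then show that the maximum is positive, so a maximizer has $P\ne0$. It also has $b>0$, since a nonzero polynomial is not square integrable on a cone with nonempty interior.

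On $\{b>0\}$, $\Psi_\omega$ is continuously differentiable. With $K=\omega\psi$, the stationarity equations say that $K\in\mathcal K_\nu$ and $b(K)=b$. Thus
$$P_\nu=\int KP=\int\omega\psi^2+b^2=v(K,\omega)+b(K)^2=\max\Psi_\omega.$$
For any $K'\in\mathcal K_\nu$,
$$2P_\nu=2\int K'P\le2\int K'\psi+2b\,b(K')\le v(K',\omega)+\int\omega\psi^2+b^2+b(K')^2,$$
and equality forces $K'=K$ almost everywhere. So $K$ is the unique minimizer. It determines $b$, and it determines $P$ on the set $\{K\neq0\}$ of positive measure. Hence the maximizer is unique too.

If $\omega_n\to\omega\ne0$, the maximizers stay bounded, because some coordinate of $\omega_n$ is bounded below. By Fatou's lemma and the convergence $\Psi_{\omega_n}(P_\omega,b_\omega)\to\Psi_\omega(P_\omega,b_\omega)$, every limit point maximizes $\Psi_\omega$. This proves continuity, and hence (4.2) on the compact set $\{|\omega|=1\}$.

Finally, $K\mapsto K^h=h^{-d-k}K(\cdot/h)$ maps $\mathcal K_\nu$ onto itself, and
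$$b(K^h)=h^{\beta-k}b(K),\qquad v(K^h,t\omega)=t^{-1}h^{-d-2k}v(K,\omega). \tag{4.3}$$
Taking $h=t^{-1/(2\beta+d)}$ gives $K_{t\omega}=K_\omega^h$, the homogeneity of $\Lambda$, and (4.2) in general. Taking $t=1$ and differentiating at $h=1$ gives $2(\beta-k)b_\omega^2=(d+2k)v(K_\omega,\omega)$. This completes the proof of (4.1).

**Remark 4.1.** Let $d=1$, $\beta=2$ and $\nu=0$, with continuous weights. By uniqueness $P_\omega$ is even, hence constant. So $K_\omega$ is the Epanechnikov kernel, with half-width $\{15/(4\omega)\}^{1/5}$, and $\Lambda(1)=\frac34(4/15)^{1/5}$.

When $\beta\le1$, $\psi$ is radial even if the weights jump. Then $\Lambda(\omega)=\Lambda(1)\bar\omega^{-\gamma}$, where $\bar\omega$ is the average of $\omega$ over the unit sphere.

## 5. Comparison with Other Smoothing Methods

Let $K_0\ge0$ be a bounded, compactly supported kernel with integral one. The NPML local polynomial estimator $\widehat b_\nu$ of Wu (2000) is the coefficient of $x^\nu$ in the polynomial $Q$ that minimizes
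$$\sum\{Y-Q(X)\}^2\,\widehat J(Y,X)\,K_0(X/h).$$
We allow any fixed degree $p'\ge p$ and impose no symmetry or moment conditions on $K_0$. Put $\delta_l=E_q[a(Y)^2/\omega_l(Y)]\in(0,\infty]$. For $d=1$ these are Wu's $\delta(x_0\pm)$. With $\infty\cdot0=0$, define
$$\Delta_W=\inf_{K\in\mathcal K_\nu}\Big\{\sigma^2b(K)^2+\sum_l\delta_l\int_{C_l}K^2\Big\}=\inf_{K\in\mathcal K_\nu}E_q\big[a(Y)^2\{b(K)^2+v(K,\omega(Y))\}\big]. \tag{5.1}$$
Moving the infimum inside the expectation gives $\Delta$, so $\Delta\le\Delta_W$.

We also consider a class in which only the regression function has smoothness $\beta$. Let $\mathcal M_\varepsilon$ consist of the densities that are continuous in $x$ on $U$, satisfy (3.2) and (3.3), and have $|m(x)-P(x)|\le L\sigma|x|^\beta$ on $U$ for some polynomial $P$ of degree at most $p$. On this class $\theta=P_\nu$.

**Theorem 5.1.** *Suppose that* A1 *and* A2 *hold, with every $\omega_l$ positive $q$-almost everywhere. Let $\varepsilon>0$ be small.*

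(a) *For every $K_0$, every $p'\geq p$ and all nonrandom bandwidths with $h\to0$ and $Nh^d\to\infty$,*
$$\liminf_{N\to\infty}N^\gamma r_N^2(\widehat b_\nu,\mathcal F_\varepsilon)\ge C_*\Delta_W.$$

(b) *If there is a single cone, then $\liminf_{N\to\infty}N^\gamma r_N^2(\mathcal M_\varepsilon)\ge C_*\Delta_W$.*

**Proof.** See Appendix C.

**Remark 5.1.** For continuous weights, $\Delta_W=\Lambda(1)\sigma^{2(1-\gamma)}\delta^\gamma$. Let $\widetilde E$ denote expectation under the density $a^2q/\sigma^2$. Under A3, the asymptotic squared error bound of $\widehat b_\nu$ exceeds the local minimax value by a factor of at least
$$\frac{\Delta_W}{\Delta}=\frac{\{\widetilde EJ(Y,0)\}^\gamma}{\widetilde E\{J(Y,0)^\gamma\}}.$$
This equals one only when $J(Y,0)$ is almost surely constant. Part (b) shows that no estimator achieves this gain from smoothness of $m$ alone.

**Remark 5.2.** Let $s=1$, $q(y)=e^{-y}$ on $(0,\infty)$, $B(y)=2e^{y/2}$, and let $X$ be uniform on $U$ under $f_*$. For length bias, $w(y)=y$, conditions A1–A3 hold and
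$$\Delta=\Lambda(1)\,\Gamma(1-\gamma)\,(1-\gamma+\gamma^2),\qquad\Delta_W=\infty.$$
Thus $\widehat\theta$ attains the usual rate, while no choice of kernel and bandwidths in Theorem 5.1(a) does.

For $w(y)=y^r$ with $r>0$, Theorem 3.3 shows that the usual rate for $m(0)$ is attainable exactly when $r<1+d/(2\beta)$. By contrast, $\delta$ is finite only when $r<1$. For area bias, $r=2$, with $\beta=2$ and $d=1$, the squared minimax rate on $\mathcal G$ is $N^{-8/13}$.

**Remark 5.3.** Let $s=d=1$, let $q$ be symmetric about $\mu$, and let $X$ be uniform on $U$ under $f_*$. Take $w_1(y,x)=1$ if $(y-\mu)x>0$, and $w_1(y,x)=t\in(0,1]$ otherwise. Then
$$\delta(0-)=\delta(0+)=\sigma^2(1+t)^2/(4t).$$
A rule based on $\delta$ therefore sees no jump, and $\Delta_W\asymp t^{-\gamma}$. On the other hand, $\Delta\le\sigma^2\Lambda((1,0))$ for every $t$, because large responses can be smoothed from the right and small ones from the left. Theorem 3.2 applies even at $t=0$, where Vardi's support condition fails on both sides of $0$.

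## Appendix A

**Proof of Theorem 3.1.** *Step 1: the normalizing constants.* Put $J_N=\{\sum_i\lambda_{Ni}w_i/W_i(f_N)\}^{-1}$. Since $w_i\le C\bar w$, (3.3) gives $W_i(f_N)\to W_i(f_*)$. Hence $J_N/J\to1$ uniformly on $\{\bar w>0\}$. On this set the functions $\varrho_i=\lambda_{Ni}w_iJ_N/W_i(f_N)$ are nonnegative and sum to one.

Fix $t_s=\log W_s(f_N)$ in (2.1). At the point $t_i=\log W_i(f_N)$, the derivative $\partial\ell/\partial t_i=\lambda_{Ni}-N^{-1}\sum\varrho_i$ has mean zero and is $O_p(N^{-1/2})$. The Hessian there is $N^{-1}\sum\{\mathrm{diag}(\varrho)-\varrho\varrho^T\}$. By (3.3) it converges in probability to the Laplacian of the graph with edge weights
$$\frac{\lambda_i\lambda_{i'}}{W_i(f_*)W_{i'}(f_*)}\int_{\{\bar w>0\}} w_iw_{i'}Jf_*.$$
By A1 this limit is positive definite in $t_1,\ldots,t_{s-1}$. The function $\ell$ is convex and has uniformly bounded third derivatives. So, with probability tending to one, it has a unique minimizer, at distance $O_p(N^{-1/2})$ from this point. Therefore
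$$\sup|\widehat J/J_N-1|=O_p(N^{-1/2}). \tag{A.1}$$

Let $\widetilde A_{e,j}$ be (2.3) with $J_N$ in place of $\widehat J$. By (3.2) and (4.2), the expected sum of the absolute values of its terms is at most
$$Ch^{-|j|}E_q[|Y|^eB|\omega|^{|j|/(2\beta+d)}]=O(h^{-|j|}). \tag{A.2}$$
The expectation is finite by A3, since $|j|/(2\beta+d)<1/2$. Hence $\widehat A_{e,j}-\widetilde A_{e,j}=O_p(N^{-1/2}h^{-k})=o_p(N^{-\gamma/2})$.

*Step 2: bias and variance.* We have $\mathcal Y_N=\{N|\omega|\ge c_0\}$ for a constant $c_0>0$. By A3,
$$E_q[1_{\mathcal Y_N^c}(1+Y^2)B]\le(c_0/N)^\gamma E_q[1_{\mathcal Y_N^c}(1+Y^2)B|\omega|^{-\gamma}]=o(N^{-\gamma}).$$
Together with $|\varphi_j|\le C(B+M)q$ and the Cauchy–Schwarz inequality, this gives
$$\int_{\mathcal Y_N^c}|y^e\varphi_j(y)|dy=o(N^{-\gamma/2}). \tag{A.3}$$

For $y\in\mathcal Y_N$, the function $K^{(j)}_{\omega(y)}(x/h)$ vanishes outside $U$. By A2 it also vanishes where $\bar w(y,x)=0$. Thus
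$$E\widetilde A_{e,j}=\int_{\mathcal Y_N}y^e\Big\{h^{-|j|}\int K^{(j)}_{\omega(y)}(u)f_N(y,hu)du\Big\}dy.$$
By (3.1), the expression in braces differs from $\varphi_j(y)$ by at most
$$\pi q(y)M(y)\,h^{\beta-|j|}\,b(K^{(j)}_{\omega(y)}). \tag{A.4}$$
By A2 and (3.2),
$$\mathrm{var}\,\widetilde A_{e,j}\le C(Nh^{d+2|j|})^{-1}E_q[1_{\mathcal Y_N}Y^{2e}B\,v(K_\omega^{(j)},\omega)].$$
Put $\gamma_j=2(\beta-|j|)/(2\beta+d)$. Using (4.2) and the Cauchy–Schwarz inequality, we obtain
$$E(\widetilde A_{e,j}-A_{e,j})^2\le CE_q[1_{\mathcal Y_N}(1+Y^2)B(N|\omega|)^{-\gamma_j}]+o(N^{-\gamma}).$$
This is $O(N^{-\gamma})$ for $j=\nu$. For the other $j\le\nu$ it is $o(N^{-\gamma})$ by dominated convergence, since $\gamma_j>\gamma$ and $N|\omega|\ge c_0$ on $\mathcal Y_N$.

*Step 3: linearization.* The parameter $\theta$ is a rational function of the bounded quantities $A_{e,j}$, $j\le\nu$, and its denominator is a power of $A_{0,0}$. Its partial derivatives with respect to $A_{1,\nu}$ and $A_{0,\nu}$ are $1/A_{0,0}$ and $-A_{1,0}/A_{0,0}^2$. By (3.2) and (3.3), these tend to $1/\pi$ and $-\mu/\pi$. With $T_N=(\widetilde A_{1,\nu}-\mu\widetilde A_{0,\nu})/\pi$, it follows from (A.3) and (A.4) that
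$$\widehat\theta-\theta(f_N)=T_N-ET_N+D_N+o_p(N^{-\gamma/2}),$$
where $D_N$ is nonrandom and, by (4.1),
$$|D_N|\le h^{\beta-k}E_q[|a|Mb_\omega]\le Lh^{\beta-k}\{(1-\gamma)\Delta\}^{1/2}.$$

*Step 4: the central limit theorem.* The second moments of the terms of $T_N$ add up to
$$\frac1{\pi^2Nh^{d+2k}}\iint1_{\mathcal Y_N}(y)\,a(y)^2K_{\omega(y)}(u)^2J_N(y,hu)f_N(y,hu)\,du\,dy. \tag{A.5}$$
Consider the measure $a^2(K_\omega^2/\omega)\,q\,du\,dy$, which has mass $\gamma\Delta$. The integrand in (A.5) has a density with respect to it that is bounded by $CB(y)$, and this bound is integrable by A3. The density tends to $\pi$ in measure. This follows from A2, (3.3), the bound $E_qM^2\le L^2$, and
$$|f_N(y,hu)-f_N(y,0)|\le C(B+M)(y)\,q(y)\,|hu|^{\min(\beta,1)},\qquad hu\in U.$$
So (A.5) equals $S_N^2(1+o(1))$.

By (A.2), each term of $T_N$ has mean $O(N^{-1}h^{-k})$, and the squared means add up to $o(S_N^2)$. A term evaluated at $(y,hu)$ and divided by $S_N$ is at most $C|a(y)\psi_{\omega(y)}(u)|(Nh^d)^{-1/2}$ in absolute value. This tends to zero for each $(y,u)$, so the same domination gives Lindeberg's condition. This completes the proof of Theorem 3.1.

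**Lemma A.1.** *Let $f_\pm$ be densities proportional to $f_*(1+\eta_\pm)$, with $\sup|\eta_\pm|\to0$. Suppose that, for some $\tau\in(0,1)$,*
$$N\int(\eta_+-\eta_-)^2\bar wf_*\to4\tau^2z^2,\qquad N\Big(\int|\eta_+-\eta_-|\bar wf_*\Big)^2\to0.$$
*Then, for large $N$, every class $\mathcal F$ containing $f_\pm$ has $r_N(\mathcal F)\ge|\theta(f_+)-\theta(f_-)|/2$.*

**Proof.** Let $\xi=(\eta_+-\eta_-)/(1+\eta_-)$, and let $\xi_i$ be its mean in sample $i$ under $f_-$. The likelihood ratio of one observation from that sample is $1+(\xi-\xi_i)/(1+\xi_i)$. These increments are centered and uniformly small, and their variances add up to $4\tau^2z^2+o(1)$. Hence the log likelihood ratio tends to $\mathcal N(-2\tau^2z^2,4\tau^2z^2)$ under $f_-$.

The least sum of the two error probabilities of a test is the $f_-$-mean of the minimum of one and the likelihood ratio. It therefore tends to $2\Phi(-\tau z)>2\alpha$. An estimator with a smaller error bound than the stated one, compared with the midpoint of $\theta(f_\pm)$, would give a test with error sum at most $2\alpha$. This proves the lemma.

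**Proof of Theorem 3.2.** Let $h=h_*$. By (3.5),
$$Lh^{\beta-k}\{(1-\gamma)\Delta\}^{1/2}+zS_N=Lh^{\beta-k}\{\Delta/(1-\gamma)\}^{1/2}=(C_*\Delta N^{-\gamma})^{1/2}. \tag{A.6}$$
Suppose that the limit in (b) exceeded $C_*\Delta$. Then for some $t>1$ there would be, along a subsequence, densities $f_N\in\mathcal F_{\varepsilon_N}$ with $\varepsilon_N\to0$ for which one tail probability at $t$ times (A.6) exceeds $\alpha$. By Theorem 3.1 these probabilities have upper limit at most $\Phi(-tz)<\alpha$, a contradiction. It remains to prove (a), which also gives the reverse inequality in (b).

Discard the null set in A2, and let $G=G_T$ be the set of $y$ such that
$$|y|\le T,\qquad1/T\le|\omega(y)|\le T,\qquad\operatorname*{ess\,sup}_{|x|\le1/T}\bar w(y,x)\le T. \tag{A.7}$$
As $T\to\infty$, these sets increase to a set of full $q$-measure. So $\Delta_G=E_q[1_Ga^2\Lambda(\omega)]$ increases to $\Delta$. Fix a large $T$ and $\tau\in(0,1)$, and put
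$$\eta(y,x)=t\,1_G(y)\,a(y)\,h^\beta\psi_{\omega(y)}(x/h),\qquad t=\frac{\tau L}{\{(1-\gamma)\Delta_G\}^{1/2}}.$$
By the continuity in Theorem 4.1, $\sup|\eta|=O(h^\beta)$ and $\eta$ vanishes for $|x|>Ch$. Let $f_\pm$ be the densities proportional to $f_*(1\pm\eta)$. Their normalizing constants tend to one.

Since $|\psi_\omega-P_\omega|\le b_\omega|u|^\beta$, (3.1) holds with $M=(1+o(1))\,t1_G|a|b_\omega$, and $E_qM^2\to\tau^2L^2$ by (4.1). Conditions (3.2) and (3.3) hold for large $N$ because $\sup|\eta|\to0$. Thus $f_\pm\in\mathcal F_\varepsilon$ for large $N$.

Before normalization, the perturbation changes $A_{e,j}$ by $\pm\pi th^{\beta-|j|}E_q[1_GY^eaP_{\omega,j}]$. The linearization in Step 3 and the identity $P_{\omega,\nu}=\Lambda(\omega)$ give
$$\tfrac12\{\theta(f_+)-\theta(f_-)\}=(1+o(1))\,th^{\beta-k}\Delta_G=(1+o(1))\,\tau(C_*\Delta_GN^{-\gamma})^{1/2}.$$
By (A.7), bounded convergence and (4.1),
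$$N\int\eta^2\bar wf_*=(1+o(1))\,\pi Nh^{2\beta+d}t^2\gamma\Delta_G\to\tau^2z^2.$$
Also $N(\int|\eta|\bar wf_*)^2=O(Nh^{2\beta+2d})\to0$. Apply Lemma A.1, and then let $\tau\uparrow1$ and $T\to\infty$. This completes the proof of Theorem 3.2.

## Appendix B

**Proof of Theorem 3.3.** Taking $\mathcal Y=\{w>t\}$ with small $t$ shows that $\varpi_N\to0$. Choose $T$ with $P_q(w\le T)\ge1/2$. Either $\mathcal Y$ or its complement carries half the probability of this event, so $\varpi_N\ge cN^{-\gamma/2}$.

*Upper bound.* Choose $\mathcal Y$ for which the expression in (3.6) is at most $2\varpi_N$, and remove $\{Nw<1\}$ from it. By the Cauchy–Schwarz inequality, this adds at most $2\varpi_N$ to the first term. For $y\in\mathcal Y$, let $h(y)$ be the largest number of the form $\rho2^{-n}$ not exceeding $\rho\{N\min(w(y),1)\}^{-1/(2\beta+d)}$.

Write the data as $(Y_i,X_i)$, $i\le N$, and put $W(x)=\int w(y)f(y|x)dy$. Uniformly on $\mathcal G$, both $W(x)$ and the density of $X_i$ are bounded above and away from zero on $U$. Let $\zeta$ be the vector of monomials of degree at most $p$. The matrix
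$$(Nh^d)^{-1}\sum_i1_{[|X_i|\le h]}\,\zeta(X_i/h)\zeta(X_i/h)^T$$
has a mean with eigenvalues in $[c,C]$, and entries with variance at most $C/(Nh^d)$. Apply Chebyshev's inequality and sum over the dyadic $h$ between $\rho N^{-1/(2\beta+d)}/2$ and $\rho$. With probability $1-O(N^{-\gamma})$, all these matrices have eigenvalues in $[c/2,2C]$.

On this event, let $l_i(h)$ be the weights giving the intercept of the unweighted polynomial fit on $\{|X_i|\le h\}$. They depend only on the covariates and reproduce the value at $0$ of polynomials of degree at most $p$. They satisfy $\sum_i|l_i(h)|\le C$ and $\sum_il_i(h)^2\le C/(Nh^d)$. Define
$$\widehat A_e=\sum_iY_i^e\,1_{\mathcal Y}(Y_i)\,l_i(h(Y_i))/w(Y_i),\qquad e=0,1.$$
Given the covariates, its mean is $\int_{\mathcal Y}y^e\sum_il_i(h(y))f(y|X_i)/W(X_i)\,dy$.

Since $E_q[w(1+M)]\le C$, the function $W(x)$ is a polynomial of degree at most $p$ with bounded coefficients, plus a remainder at most $C|x|^\beta$. The same holds for $1/W(x)$. Hence $f(y|x)/W(x)$ has a Taylor remainder at most $C(1+M(y))q(y)|x|^\beta$. As an estimator of $\int y^ef(y|0)dy/W(0)$, $\widehat A_e$ therefore has conditional bias and variance at most
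$$CE_q[\bar a1_{\mathcal Y^c}]+C\big(E_q[\bar a^2h^{2\beta}1_{\mathcal Y}]\big)^{1/2}\qquad\text{and}\qquad CE_q\Big[\frac{\bar a^21_{\mathcal Y}}{Nwh^d}\Big].$$
Both $h^{2\beta}$ and $(Nwh^d)^{-1}$ are at most $C\{(Nw)^{-\gamma}+N^{-\gamma}\}$. So the conditional mean squared error is $O(\varpi_N^2)$, and $\widehat A_1/\widehat A_0-m(0)=O_p(\varpi_N)$ uniformly on $\mathcal G$.

*Lower bound.* Let $\chi=\min\{1,t\bar a(Nw)^{-\gamma}\}$. For large $N$, continuity allows us to choose $t$ so that $E_q[\chi^2(Nw)^\gamma]=1$. Then $1\le tE_q[\bar a\chi]$. With $\mathcal Y=\{\chi<1\}$, the first term of (3.6) is at most $E_q[\bar a\chi]$ and the second is at most $1/t$. Hence $\varpi_N\le2E_q[\bar a\chi]$.

Fix two densities between $3q/4$ and $5q/4$ with distinct means $\mu_1$ and $\mu_2$. We have $\bar a(y)\le C(|y-\mu_1|+|y-\mu_2|)$. So for each $N$ one of the two, say $q'$ with mean $\mu'$, satisfies $\int|y-\mu'|\chi q'\ge c\varpi_N$. For a small constant $c_1$, put
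$$\eta(y,x)=c_1\chi(y)\,\mathrm{sign}(y-\mu')\,\big(1-\{Nw(y)\}^{\gamma/2}|x|^\beta\big)_+.$$
Compare the two densities on $R\times U$ proportional to $q'$ and to $q'(1+\eta)$.

We have $|\eta|\le c_1$ and $|\eta(y,x)-\eta(y,0)|\le c_1M_0(y)|x|^\beta$, where $M_0=\chi(Nw)^{\gamma/2}$ and $E_qM_0^2=1$. The second conditional density therefore differs from its value at $x=0$ by at most $Cc_1(1+M_0)q|x|^\beta$. Both densities lie in $\mathcal G$ if $c_1$ is small, and their values of $m(0)$ differ by at least $cc_1\varpi_N$.

The chi-squared divergence between the two laws of one biased observation is at most
$$Cc_1^2E_q[w\chi^2(Nw)^{-d/(2\beta+d)}]=Cc_1^2/N.$$
For small $c_1$, the laws of the full sample are thus at total variation distance less than $1-2\alpha$. The last step in the proof of Lemma A.1 gives $r_N(\mathcal G)\ge c\varpi_N$.

*Parts (a) and (b).* Sufficiency in (a) follows by taking $\mathcal Y=R$. Conversely, $\varpi_N=O(N^{-\gamma/2})$ gives sets whose probabilities tend to one and over which $\bar a^2w^{-\gamma}$ has bounded integrals. Fatou's lemma along a subsequence then gives necessity.

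In (b), the case $\kappa>\gamma$ follows from (a) and $\varpi_N\ge cN^{-\gamma/2}$. For $\kappa\le\gamma$, the upper bounds come from $\mathcal Y=\{w>t\}$ with $t=N^{-\gamma/(\gamma+\kappa)}$.

For $\kappa<\gamma$, either $\mathcal Y$ or its complement carries half the probability of $\{w\le t\}$. In both cases the expression in (3.6) is at least $ct^\kappa$. For $\kappa=\gamma$, either $P_q(\mathcal Y^c)\ge N^{-\gamma/4}$, which suffices, or
$$E_q[w^{-\gamma}1_{\mathcal Y}]\ge\int_0^\infty\{P_q(w^{-\gamma}>u)-N^{-\gamma/4}\}_+du\ge c\log N.$$
This completes the proof of Theorem 3.3.

## Appendix C

**Proof of Theorem 5.1.** Define $G=G_T$ by (A.7) and the additional requirement $\min_l\omega_l(y)\ge1/T$. These sets still increase to full $q$-measure. Put $\sigma_G^2=E_q[1_Ga^2]$ and $\delta_{l,G}=E_q[1_Ga^2/\omega_l]$. Fix a large $T$ and $\tau\in(0,1)$.

(a) Let $\zeta$ be the vector of monomials of degree at most $p'$, and let $\mathbf S=\int K_0\zeta\zeta^T$. Let $e_\nu$ be the unit vector for the index $\nu$. The equivalent kernel $K=e_\nu^T\mathbf S^{-1}\zeta K_0$ belongs to $\mathcal K_\nu$. The observations with $Y\notin G$ may have infinite variance, so we choose two alternatives under which they have the same law.

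Let
$$\eta_0(y,x)=\tau L\sigma_G^{-1}1_G(y)\,a(y)\,|x|^\beta\,\mathrm{sign}\,K(x/h),\qquad \Omega_T=G_T\times\{|x|>1/T\}.$$
The linear relations among $1,w_1,\ldots,w_s$ that hold $f_*$-almost everywhere on $\Omega_T$ form finite-dimensional spaces, which decrease with $T$. We take $T$ so large that these spaces have stabilized. Every such relation then holds almost everywhere on the support of $\eta_0$.

It follows that the integrals of $\eta_0f_*$ against $1,w_1,\ldots,w_s$, which are $O(h^{\beta+d})$, can be matched by a function $\eta_1$ supported on $\Omega_T$ with $\sup|\eta_1|=O(h^{\beta+d})$. Put $f_\pm=f_*\{1\pm(\eta_0-\eta_1)\}$.

For large $N$ these are densities with $W_i(f_\pm)=W_i(f_*)$. They satisfy (3.1) with the same polynomial part as $f_*$ and with $M=\tau L1_G|a|/\sigma_G+o(1)$. Hence $f_\pm\in\mathcal F_\varepsilon$ and $\theta(f_\pm)=\theta(f_*)$. Let $\mathcal A$ record which observations have $Y\notin G$, together with their values. It has the same law under $f_+$ and $f_-$.

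With $J_N$ as in Appendix A, let
$$H=\frac1{Nh^d}\sum J_N(Y,X)K_0(X/h)\,\big(\zeta(X/h)\zeta(X/h)^T,\ a(Y)\zeta(X/h)\big).$$
Its mean tends to $(\pi\mathbf S,0)$. For each $T'$, the terms with $Y\in G_{T'}$ contribute variance $O\{(Nh^d)^{-1}\}$. The other terms contribute expected norm at most $CE_q[(1+|a|)1_{G_{T'}^c}]$. Hence $H\to(\pi\mathbf S,0)$ in probability. Put $\Upsilon(\mathbf M,\mathbf v)=e_\nu^T\mathbf M^{-1}\mathbf v$. The proof of (A.1) did not use A3, so
$$h^k(\widehat b_\nu-\theta)=\Upsilon(H)+O_p(N^{-1/2}).$$

Write $H=H'+H''$, where $H'$ collects the terms with $Y\in G$. Put $H_0=H''+E_{f_*}H'$, which is a function of $\mathcal A$. Then $H-H_0=O_p\{h^\beta+(Nh^d)^{-1/2}\}$. The function $\Upsilon$ is continuously differentiable near $(\pi\mathbf S,0)$, where its derivative is $(\mathbf M,\mathbf v)\mapsto\pi^{-1}e_\nu^T\mathbf S^{-1}\mathbf v$. Expanding about $H_0$ gives, under $f_\pm$,
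$$\widehat b_\nu-\theta=Z\pm D+S\xi+o_p(D+S).$$
Here $Z=h^{-k}\Upsilon(H_0)$,
$$D=\tau L\sigma_Gb(K)h^{\beta-k},\qquad S^2=\frac{V_G}{\pi Nh^{d+2k}},\qquad V_G=\sum_l\delta_{l,G}\int_{C_l}K^2,$$
and $S\xi$ is the centered version of $(\pi Nh^{d+k})^{-1}\sum1_G(Y)a(Y)J_N(Y,X)K(X/h)$.

Given $\mathcal A$, the terms of this last sum are independent and uniformly $o(S)$, and each has mean $O(N^{-1}h^{-k})$. The number of observations with $Y\in G$ in each sample is within $O_p(N^{1/2})$ of its expectation. So $\xi$ has conditional mean $o_p(1)$ and conditional variance $1+o_p(1)$. By the Berry–Esseen theorem, its conditional distribution function tends to $\Phi$ uniformly, in probability.

Let $r=\tau(D+zS)$ and $\tau<\tau'<1$. Since $Z$ has the same law under both alternatives,
$$P_+(\widehat b_\nu-\theta>r)+P_-(\widehat b_\nu-\theta<-r)\ge E\{\Phi(Z/S-\tau'z)+\Phi(-Z/S-\tau'z)\}-o(1).$$
The expression in braces is smallest at $Z=0$, where it equals $2\Phi(-\tau'z)>2\alpha$. Thus $r_N(\widehat b_\nu,\mathcal F_\varepsilon)\ge\tau(D+zS)$ for large $N$.

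In the inequality $x+y\ge\{x/(1-\gamma)\}^{1-\gamma}(y/\gamma)^\gamma$, applied to $D+zS$, the powers of $h$ cancel. This gives
$$N^\gamma(D+zS)^2\ge\tau^2C_*\Big\{\frac{\sigma_G^2b(K)^2}{1-\gamma}\Big\}^{1-\gamma}\Big(\frac{V_G}\gamma\Big)^\gamma.$$
As $T\to\infty$, the product of the last two factors tends, by (4.3), to the infimum of the criterion in (5.1) over the rescalings of $K$. This is at least $\Delta_W$. Letting $\tau\uparrow1$ proves (a).

(b) Write $\delta_G$ for $\delta_{1,G}$. Put $\omega^\circ=\sigma^2/\delta_G$ and $\Delta^\circ=\sigma^2\Lambda(\omega^\circ)$, so that $\Delta^\circ\to\Delta_W$ as $T\to\infty$. With $h=h_*$, define
$$g(y)=\frac{1_G(y)a(y)}{\delta_G\,\omega(y)},\qquad\chi(x)=th^\beta\psi_{\omega^\circ}(x/h),\qquad t=\frac{\tau L\sigma^2}{\{(1-\gamma)\Delta^\circ\}^{1/2}}.$$
Let $f_\pm$ be proportional to $f_*(1+\eta_\pm)$, where
$$\eta_\pm(y,x)=\frac{\pm g(y)\chi(x)}{1\mp\chi(x)E_qg}.$$
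Since $E_q[ag]=1$, the regression functions on $U$ are exactly $\mu\pm\chi$. By (4.1), $tb_{\omega^\circ}=\tau L\sigma$, so $f_\pm\in\mathcal M_\varepsilon$ for large $N$. Also
$$\tfrac12\{\theta(f_+)-\theta(f_-)\}=th^{\beta-k}\Lambda(\omega^\circ)=\tau(C_*\Delta^\circ N^{-\gamma})^{1/2}.$$
Because $E_q[\omega g^2]=1/\delta_G$,
$$\frac N4\int(\eta_+-\eta_-)^2\bar wf_*=(1+o(1))\,\pi Nh^{2\beta+d}t^2\,\frac{\gamma\Lambda(\omega^\circ)}{\delta_G\,\omega^\circ}\to\tau^2z^2.$$
The second condition of Lemma A.1 holds because $Nh^{2\beta+2d}\to0$. Apply the lemma, and then let $\tau\uparrow1$ and $T\to\infty$. This completes the proof of Theorem 5.1.
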